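# The Limits of Dependence Maximization with the Laplacian Pseudo-Inverse Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Smola, Gretton and Borgwardt (2007) cast kernel $k$-means and its spectral relaxation as dependence maximization over two label spaces. We determine how much dependence can be lost between the two when the kernel is the pseudo-inverse of the Laplacian of a connected weighted graph. With two clusters, the worst-case fraction retained is exactly $1/2$. With $c$ clusters it is $(1+o(1))/\ln c$ as $c\to\infty$, and a randomized polynomial time rounding attains this fraction in expectation. Assuming the Small-Set Expansion Hypothesis, we also prove that for large fixed $c$ it is NP-hard to approximate the best clustering with a larger leading constant.

## 1 Introduction

Given $m$ observations joined by a weighted similarity graph, we want $c$ cluster labels that depend as strongly as possible on the observations. Song et al. (2007) measure this dependence by the Hilbert-Schmidt Independence Criterion (HSIC). One of their input kernels is the pseudo-inverse of the graph Laplacian, also called the commute time kernel (Saerens et al., 2004). For this kernel, relaxing the labels to real vectors gives the eigenvectors used in spectral clustering. They recommend initializing from the relaxed solution, and point out that this comes with no guarantee.

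For arbitrary kernels, no bound on the loss can depend on $c$ alone. A standard example is $K=ff^\top$, where $f$ has entries $\pm l^{-1/2}$ for $l\le m/2$. The relaxation has value about $2\ln m$, while each cluster contributes at most $4$. Khot & Naor (2009; 2013) found sharp approximation ratios, under the Unique Games Conjecture, for HSIC clustering with unnormalized partition matrices. Their results do not cover the normalized objective, which is the one that yields $k$-means.

More is known for graphs. Miller et al. (2018) estimate the first nonzero Laplacian eigenvalue within a factor $4$ by effective resistances between sets; see also Schild (2018). Hua et al. (2024) give such estimates for the $k$-th Dirichlet eigenvalue with a loss polynomial in $k$. Higher-order Cheeger inequalities bound the conductance of many disjoint sets, with a square root of an eigenvalue and a factor $O(\sqrt{\log k})$ (Louis et al., 2012; Lee et al., 2014). Li (2026) gives a version with exactly $k$ sets. These results suggest a logarithmic loss for our objective, but they do not identify its constant.

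We ask how large the loss is, and whether another algorithm can avoid it. We find the exact loss for two clusters (Section 3), and a rounding that loses a factor $(1+o(1))\ln c$ for $c$ clusters (Section 4). One construction then shows that this factor is optimal for the relaxation and, under the Small-Set Expansion Hypothesis, NP-hard to improve (Section 5). Section 6 treats structured labels. Proofs are in the appendices.

## 2 Dependence on a Graph

Let $G$ be the Laplacian of a connected graph with $m\ge c\ge2$ vertices and arbitrary weights $w_{ij}\ge0$. Put $K=G^\dagger$, let $H=I-m^{-1}\mathbf 1\mathbf 1^\top$, and write

$$\mathcal E(f)=f^\top Gf=\sum_{i<j}w_{ij}(f_i-f_j)^2,\qquad \operatorname{val}(S)=\frac{\mathbf 1_S^\top K\mathbf 1_S}{|S|},$$

with $\operatorname{val}(\emptyset)=0$. The normalized partition matrix $P$ of a clustering $S_1,\dots,S_c$ has columns $\mathbf 1_{S_a}/\sqrt{|S_a|}$. Up to the factor $(m-1)^{-2}$, its empirical HSIC is

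$$\mathcal D=\operatorname{tr}(KPP^\top)=\sum_a\operatorname{val}(S_a).$$

All our ratios concern $\mathcal D$, not the $k$-means cost $\operatorname{tr}K-\mathcal D$.

Let $\mathcal D^*$ be the maximum of $\mathcal D$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$. The spectral relaxation (Zha et al., 2001; Ding & He, 2004) gives

$$\mathcal D^*\le\mathcal D^\circ:=\lambda_1+\dots+\lambda_{c-1}.$$

We use two elementary facts. First, expanding $\mathcal E(\psi-K\mathbf 1_S)\ge0$, and then optimizing the scale of $\psi$, gives

$$\mathbf 1_S^\top K\mathbf 1_S\ge2\,\mathbf 1_S^\top H\psi-\mathcal E(\psi),\qquad |S|\operatorname{val}(S)\,\mathcal E(\psi)\ge(\mathbf 1_S^\top H\psi)^2. \tag{1}$$

Second, if $K_{ij}=\langle x_i,x_j\rangle$, then

$$\operatorname{val}(S)=\max_z\sum_{i\in S}\big(2\langle x_i,z\rangle-|z|^2\big), \tag{2}$$

with the maximum at the centroid of $S$. Hence splitting a set never lowers the total value. In particular, any $c-1$ disjoint sets can be completed to a $c$-clustering whose dependence is at least the sum of their values.

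## 3 Two Clusters

For $c=2$, spectral clustering thresholds a principal eigenvector of $K$. The following theorem gives its exact guarantee relative to the relaxation.

**Theorem 1** *Let $c=2$. On every connected weighted graph, some threshold cut of a principal eigenvector of $G^\dagger$ has $\mathcal D\ge\mathcal D^\circ/2$. On the path with weights $w_{l,l+1}=l^2$,*

$$\mathcal D^*\le2\quad\text{and}\quad\mathcal D^\circ\ge4-16/\ln m.$$

Thus the constant $1/2$ cannot be raised. Unlike Cheeger's inequality, the bound involves neither a square root nor the vertex degrees.

## 4 Clustering via Spectral Rounding

Let $n=c-1$, and let $u_1,\dots,u_n$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$. Embed vertex $i$ as

$$y_i=\big(\sqrt{\lambda_1}\,u_1(i),\dots,\sqrt{\lambda_n}\,u_n(i)\big)=r_iv_i,\qquad r_i\ge0,\quad |v_i|=1.$$

Define $\operatorname{mass}(C)=\sum_{i\in C}r_i^2$, so the total mass is $\mathcal D^\circ$. Set

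$$\epsilon=\min\Big\{\frac1{20},\Big(\frac{49}{\ln c}\Big)^{1/3}\Big\},\qquad \alpha=\frac{\sqrt{2\ln(n/\epsilon)}+\epsilon}{1-\epsilon}.$$

The *cone* of vertex $j$ is $N_j=\{i:\langle v_i,v_j\rangle\ge\epsilon\}$.

Let $Z$ be a standard Gaussian with density $\phi$ and distribution function $\Phi$. Let $F(z)$ be a positive multiple of $e^{z^2/4}\sin\pi(z-\alpha)$ on $[\alpha,\alpha+1]$ and zero elsewhere, scaled so that $\mathbb EF(Z)^2=1$. For $g\in\mathbb R^n$ put $f_g(i)=r_iF(\langle g,v_i\rangle)$.

Algorithm 1 first looks for heavy cones. If they carry an $\epsilon$ fraction of the mass, it takes one cluster from each. Otherwise it cuts clusters out of random Gaussian caps. Cones in a spectral embedding were used by Lee et al. (2014), and Gaussian rounding for small sets by Raghavendra et al. (2010). The case split and the choice of $F$ give the sharp constant.

**Algorithm 1** Spectral rounding

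**Input:** $K=G^\dagger$ and $c$. **Output:** a $c$-clustering.

1. Let $U$ contain all vertices. For $a=1,\dots,n$, choose a vertex $j_a$, not necessarily in $U$, that maximizes the mass of $C_a=U\cap N_{j_a}$, and remove $C_a$ from $U$.
2. If $\operatorname{mass}(U)\le(1-\epsilon)\mathcal D^\circ$, then for each $a$ put $f(i)=\langle y_i,v_{j_a}\rangle$ and let $T_a$ have the largest value among all sets $C_a\cap\{f\ge t\}$ and $C_a\cap\{f\le t\}$. Go to step 5.
3. Otherwise, independently for each $a$, draw $i\in U$ with probability proportional to $r_i^2$ and draw $z$ with density $F^2\phi$. Let $g$ be $zv_i$ plus a standard Gaussian vector in $v_i^\perp$. Let $S_a$ have the largest value among the sets $\{f_g>t\}$, $t\ge0$.
4. Let $T_a$ contain those $i\in S_a$ that lie in no other $S_b$ and satisfy $2(K\mathbf 1_{S_a})_i>\operatorname{val}(S_a)$.
5. Complete $T_1,\dots,T_n$ to a $c$-clustering.

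The running time is polynomial in $m$, with the usual convention that eigendecomposition and one-dimensional sampling are exact.

**Theorem 2** *There is an absolute constant $C$ such that, for every connected weighted graph and every $2\le c\le m$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal D\ge\frac{\mathcal D^\circ}{\ln c+C(\ln c)^{2/3}}.$$

No eigengap is required. The guarantee also survives any later local search that increases $\mathcal D$, such as that of Song et al. (2007). We have not optimized the second term, which is large for practical values of $c$.

## 5 Lower Bounds

Let $W$ be a symmetric stochastic matrix on a finite set $\Omega$, and let $J$ be the averaging operator on $\Omega$. We write $\mu$ for the uniform probability measure. The *expansion* of a nonempty $T\subseteq\Omega$ is $\mathbf 1_T^\top(I-W)\mathbf 1_T/|T|$.

Our vertices are the words $\omega\in\Omega^R$. For an integer $\Lambda\ge2$ define

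$$G=\sum_{s=1}^RB_s+\Lambda(I-\mathrm{Sym}),\qquad B=(I-J)+16\Lambda(I-W). \tag{3}$$

Here $B_s$ applies $B$ to letter $s$, and $\mathrm{Sym}$ averages over all permutations of the $R$ positions. This $G$ is the Laplacian of a connected weighted graph. Its edges resample a letter, move a letter along $W$, or rearrange the word. The use of symmetrized tuples follows Raghavendra et al. (2012).

In the next two theorems, $o(1)$ depends only on $c$ and tends to zero as $c\to\infty$.

**An explicit example** Take $\Omega=\{1,\dots,c\}$, $W=I$ and $\Lambda=c$. This is a Hamming graph with extra edges between anagrams.

**Theorem 3** *For $R$ sufficiently large in terms of $c$, this graph has $\mathcal D^\circ=c-1$ and $\mathcal D^*\le(1+o(1))\,c/\ln c$.*

With Theorem 2, this shows that the infimum of $\mathcal D^*/\mathcal D^\circ$ over connected weighted graphs is $(1+o(1))/\ln c$.

**Arbitrary algorithms** The Small-Set Expansion Hypothesis is due to Raghavendra & Steurer (2010). We use the form in Barak & Steurer (2014, Conjecture 1.1). It states that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish two kinds of regular graph:

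- *Yes:* some set of measure $\delta$ has expansion at most $\eta$.
- *No:* every nonempty set of measure at most $\delta$ has expansion at least $1-\eta$.

**Theorem 4** *Assume this hypothesis. For every sufficiently large fixed $c$, it is NP-hard to distinguish connected weighted graphs with $\mathcal D^*\ge c-2$ from those with $\mathcal D^*\le(1+o(1))\,c/\ln c$.*

Fix $\tau>0$ and a sufficiently large $c$. Under the hypothesis, no randomized polynomial time algorithm guarantees $\mathbb E\,\mathcal D\ge(1+\tau)\mathcal D^*/\ln c$ unless $\mathrm{NP}=\mathrm{RP}$. Indeed, on a Yes instance such an algorithm would exceed the No bound with constant probability. This applies in particular to the cascades of relaxations suggested by Song et al. (2007), whenever they run in polynomial time.

## 6 Structured Label Kernels

With a label kernel $A$, the objective becomes $\operatorname{tr}(KPAP^\top)$. The chain, the ring and the two-level hierarchy of pairs in Song et al. (2007) all have nonnegative entries, diagonal $2$, and row sums at most $4$.

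**Corollary 5** *For $K=G^\dagger$ and any such symmetric $A$, Algorithm 1 followed by a random permutation of the labels attains in expectation a fraction $(1/2-o(1))/\ln c$ of the optimum. Under the hypothesis of Theorem 4, exceeding $(2+o(1))/\ln c$ is NP-hard for large fixed $c$.*

*Proof.* The matrix $P^\top KP$ is positive semidefinite with trace $\mathcal D$, so the objective is at most $4\mathcal D$. The mean off-diagonal entry of this matrix is at least $-\mathcal D/(c(c-1))$, and the off-diagonal entries of $A$ sum to at most $2c$. A random labeling therefore has expected objective at least $(2-2/(c-1))\mathcal D$. Apply Theorems 2 and 4. ∎

## 7 Conclusion

For the kernel $G^\dagger$, discretizing the labels costs a worst-case factor of $2$ for two clusters and $(1+o(1))\ln c$ for many. Under the Small-Set Expansion Hypothesis, the second factor is also the approximation threshold. We have not determined the threshold for small $c$, the leading constant for structured labels, or the loss on special classes such as low-dimensional nearest neighbor graphs.

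## Appendix A: Proof of Theorem 1

The reduction to one dimension in the next lemma is the edge-splitting argument of Miller et al. (2018).

**Lemma A.1** *Every nonconstant $f$ has a nonempty proper level set $S=\{f>t\}$ with*

$$\frac{\operatorname{val}(S)}{1-|S|/m}\ge\frac{|Hf|^2}{2\mathcal E(f)}.$$

Since $K\mathbf 1=0$, the left side is the dependence of the clustering $(S,S^c)$.

*Proof.* Write $f=\text{const}+\sum_ld_l\mathbf 1_{S_l}$, where $S_1\subset S_2\subset\cdots$ are the nonempty proper level sets and $d_l>0$. Put

$$q_l=d_l^{-1}\sum_{i\in S_l,\,j\notin S_l}w_{ij}|f_i-f_j|>0.$$

For an edge $ij$, Cauchy-Schwarz gives $(\sum b_l)^2\le|f_i-f_j|\sum b_l^2/d_l$, where both sums run over the level sets that cut the edge. Therefore

$$\mathcal E\Big(\sum_lb_l\mathbf 1_{S_l}\Big)\le\sum_lq_lb_l^2,\quad\text{with equality for }b=d. \tag{4}$$

Let $\sigma_l^2=|S_l|(m-|S_l|)/m$, $t_l=\ln\big(|S_l|/(m-|S_l|)\big)$ and $\nu_l=\sigma_l^2/q_l$. Direct computation gives

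$$\beta_{kl}:=\mathbf 1_{S_k}^\top H\mathbf 1_{S_l}=\sigma_k\sigma_le^{-|t_k-t_l|/2}.$$

Apply (1) and (4) with $b_l=\beta_{kl}/q_l$. The dependence of $(S_k,S_k^c)$ is

$$\sigma_k^{-2}\,\mathbf 1_{S_k}^\top K\mathbf 1_{S_k}\ge h(t_k),\qquad\text{where }h(t)=\sum_l\nu_le^{-|t-t_l|}.$$

The function $h$ is convex between consecutive $t_l$ and decays outside their range. So $M=\max_kh(t_k)$ bounds $h$ on all of $\mathbb R$. Taking Fourier transforms verifies the identity

$$e^{-|t|/2}=\tfrac12e^{-|t|}+\tfrac38\int_{\mathbb R}e^{-|u|/2}e^{-|t-u|}\,du.$$

It follows that $\sum_l\nu_le^{-|t_k-t_l|/2}\le\frac12M+\frac38\cdot4M=2M$. With $z_l=d_l\sigma_l/\nu_l$ and $z_kz_l\le(z_k^2+z_l^2)/2$, we obtain

$$|Hf|^2=\sum_{k,l}\nu_k\nu_lz_kz_le^{-|t_k-t_l|/2}\le2M\sum_k\nu_kz_k^2=2M\,\mathcal E(f).\qquad∎$$

A principal eigenvector has $|Hf|^2/\mathcal E(f)=\lambda_1$, which proves the first claim of Theorem 1.

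On the path, let $S$ be the smaller cluster, let $k=|S|$, and put $y=H\mathbf 1_S$. Then

$$y^\top Ky=\sum_{l<m}l^{-2}(y_1+\dots+y_l)^2.$$

Each $|y_i|$ is at most $1-k/m$. The positive entries of $y$ sum to $k(1-k/m)$, and the negative entries to minus this amount. The $l$-th partial sum is therefore at most $\min(k,l)(1-k/m)$ in absolute value, and

$$\mathcal D=\frac{y^\top Ky}{k(1-k/m)}\le\frac1k\Big(k+k^2\sum_{l>k}l^{-2}\Big)\le2.$$

Now take $f_l=l^{-1/2}$ and $h_m=\sum_{l\le m}1/l$. Then $\mathcal E(f)\le h_m/4$ and $|Hf|^2\ge h_m-4$. Hence $\lambda_1\ge4-16/h_m\ge4-16/\ln m$. ∎

## Appendix B: Proof of Theorem 2

The first lemma uses Maz'ya's dyadic truncation method.

**Lemma B.1** *Let $f$ have mean zero and $\mathcal E(f)=1$, and let $C$ be any vertex set. One of the sets $C\cap\{f\ge t\}$ or $C\cap\{f\le t\}$ has value at least $\frac1{49}\sum_{i\in C}f_i^2$.*

*Proof.* Assume $C\ne\emptyset$. Let $V$ be the largest such value, and let $b$ be a median of $f$ over all vertices. By (1),

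$$\sum_Cf_i^2\le\sum_C(f_i-b)^2+\frac{(\sum_Cf_i)^2}{|C|}\le\sum_C(f_i-b)^2+V. \tag{5}$$

Let $g$ be either $(f-b)_+$ or $(b-f)_+$. For $k\in\mathbb Z$ put

$$S_k=C\cap\{g\ge2^k\},\qquad\psi_k=\min\{(g-2^{k-1})_+,\,2^{k-1}\}.$$

The function $\psi_k$ equals $2^{k-1}$ on $S_k$ and has mean at most $2^{k-2}$. By (1), $V\mathcal E(\psi_k)\ge4^{k-2}|S_k|$.

Along any edge, the increments of the $\psi_k$ share a sign and sum to the increment of $g$. Hence $\sum_k\mathcal E(\psi_k)\le\mathcal E(g)$. Also $\sum_k4^k|S_k|\ge\frac13\sum_Cg_i^2$. Thus $\sum_Cg_i^2\le48V\mathcal E(g)$. The two choices of $g$ have total energy at most $1$, so (5) completes the proof. ∎

For each unit vector $e$, the function $i\mapsto\langle y_i,e\rangle$ has mean zero and energy $1$. In particular, $\sum_{i<j}w_{ij}|y_i-y_j|^2=n$.

**Heavy cones** In step 2 we have $f(i)\ge\epsilon r_i$ on $C_a$, and the disjoint sets $C_a$ have total mass at least $\epsilon\mathcal D^\circ$. Lemma B.1 gives

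$$\mathcal D\ge\epsilon^3\mathcal D^\circ/49. \tag{6}$$

**Light cones** Suppose step 3 is executed. Then $\operatorname{mass}(U)>(1-\epsilon)\mathcal D^\circ$. By the greedy choice in step 1, every vertex $j$ satisfies

$$\operatorname{mass}(U\cap N_j)\le\min_a\operatorname{mass}(C_a)\le\epsilon\mathcal D^\circ/n. \tag{7}$$

We first bound the energy of $f_g$. With $\chi(z)=\sin\pi(z-\alpha)$, integration by parts on $[\alpha,\alpha+1]$ gives

$$\mathbb EF'(Z)^2=\frac{\int\big(\chi'^2+(z^2/4-1/2)\chi^2\big)}{\int\chi^2}\le Q:=\pi^2+\frac{(\alpha+1)^2}4.$$

Let $F_k$ be the coefficients of $F$ in the orthonormal Hermite basis, so $\sum F_k^2=1$ and $\sum kF_k^2\le Q$. Put $\rho=\langle v_i,v_j\rangle$ and use $1-\rho^k\le k(1-\rho)$. For a standard Gaussian vector $g$,

$$\mathbb E\big(f_g(i)-f_g(j)\big)^2=(r_i-r_j)^2+2r_ir_j\sum_kF_k^2(1-\rho^k)\le Q|y_i-y_j|^2.$$

Hence $\mathbb E\,\mathcal E(f_g)\le Qn$. The law $\nu$ of $g$ in step 3 has density $M(g)/\operatorname{mass}(U)$ relative to the standard Gaussian, where $M(g)=\sum_{i\in U}f_g(i)^2$. Therefore

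$$\mathbb E_\nu\frac{\mathcal E(f_g)}{M(g)}\le\frac{Qn}{(1-\epsilon)\mathcal D^\circ}. \tag{8}$$

Next we bound the probability that a fixed vertex $j$ lies in the support of $f_g$. By (7), the sampled vertex $i$ is in $N_j$ with probability at most $2\epsilon/n$. Otherwise $\rho<\epsilon$ and $\langle g,v_j\rangle=\rho z+\sqrt{1-\rho^2}\,Z$. This exceeds $\alpha$ only if

$$Z>\alpha-\epsilon(\alpha+1)=\sqrt{2\ln(n/\epsilon)},$$

an event of probability at most $\epsilon/n$. Thus

$$\Pr\nolimits_\nu[f_g(j)>0]\le3\epsilon/n. \tag{9}$$

Let $\beta$ be the fraction of vertices in the support of $f_g$. By (9), $\mathbb E_\nu\beta\le3\epsilon$. Cauchy-Schwarz gives $|Hf_g|^2\ge(1-\beta)M(g)$. If $\beta<1$, all proper level sets lie in the support, so Lemma A.1 yields

$$(1-\beta)^2\le2\operatorname{val}(S_a)\,\mathcal E(f_g)/M(g).$$

This also holds trivially if $\beta=1$. Take square roots and expectations, and apply Cauchy-Schwarz and (8):

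$$\mathbb E\operatorname{val}(S_a)\ge(1-3\epsilon)^2(1-\epsilon)\frac{\mathcal D^\circ}{2Qn}.$$

It remains to account for overlaps. For $i\in S_a$, let $b_i=\big(2(K\mathbf 1_{S_a})_i-\operatorname{val}(S_a)\big)/|S_a|$. This is the summand in (2) at the centroid of $S_a$. Hence $\sum_{S_a}b_i=\operatorname{val}(S_a)$ and $\operatorname{val}(T_a)\ge\sum_{T_a}b_i$. Given $S_a$, step 4 discards the points with $b_i\le0$. By (9) and independence, it keeps each other point with probability at least $1-3\epsilon$. Summing over $a$,

$$\mathbb E\,\mathcal D\ge(1-3\epsilon)^3(1-\epsilon)\frac{\mathcal D^\circ}{2Q}\ge(1-10\epsilon)\frac{\mathcal D^\circ}{2Q}. \tag{10}$$

For large $c$ we have $\epsilon^3/49=1/\ln c$ and $2Q=(1+O(\epsilon))\ln c$, so (6) and (10) give the theorem. For the finitely many remaining $c$, both bounds are positive multiples of $\mathcal D^\circ$, and we enlarge $C$. ∎

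## Appendix C: Proofs of Theorems 3 and 4

In this appendix, inner products and norms of functions refer to probability measures. Thus $\operatorname{val}(S)=\langle\mathbf 1_S,K\mathbf 1_S\rangle/\mu(S)$. For $0<\Delta\le1$, call $W$ *$\Delta$-expanding* if every nonempty set of measure at most $\Delta$ has expansion at least $1/2$.

Barak et al. (2012) showed that small-set expansion bounds the moments of low eigenfunctions. We need a fourth moment bound that is linear in $1/\Delta$.

**Lemma C.1** *Let $W$ be $\Delta$-expanding, and let $L$ be the span of the eigenvectors of $I-W$ with eigenvalue at most $1/16$. Then $\mathbb Eh^4\le(6/\Delta)\|h\|_2^4$ for all $h\in L$.*

*Proof.* Let $h$ maximize $\mathbb Eh^4$ on the unit sphere of $L$, and call the maximum $\kappa_0$. The function $(I-W)h$ lies in $L$ and has norm at most $1/16$, so $\|(I-W)h\|_4\le\kappa_0^{1/4}/16$. The pointwise inequality $(x^2-y^2)^2\le\frac43(x-y)(x^3-y^3)$ and Hölder's inequality give

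$$\langle h^2,(I-W)h^2\rangle\le\tfrac43\langle h^3,(I-W)h\rangle\le\kappa_0/12.$$

Let $u=(h^2-1/\Delta)_+$. Its support has measure at most $\Delta$, and $\mathbb Eu^2\ge\kappa_0-2/\Delta$. Truncation does not increase energy, so $\langle u,(I-W)u\rangle\le\kappa_0/12$.

The local Cheeger inequality (Lee et al., 2014, Lemma 2.2) says that the support of a nonzero $u$ contains a set of expansion at most $\sqrt{2\langle u,(I-W)u\rangle/\mathbb Eu^2}$. Hence $\langle u,(I-W)u\rangle\ge\mathbb Eu^2/8$. So $(\kappa_0-2/\Delta)/8\le\kappa_0/12$, which gives $\kappa_0\le6/\Delta$. ∎

For $0<p<1$, define $a$ by $1-\Phi(a)=p$, and put

$$\gamma(p)=\frac{(1-p)^2}p\int_a^\infty\frac{(1-\Phi)^2}{\phi}+p\int_{-\infty}^a\frac{\Phi^2}{\phi}.$$

**Lemma C.2** *In standard Gaussian space of any finite dimension, let $T$ have measure $p$ and let $f$ be a mean-zero polynomial. Then*

$$2\,\mathbb E[\mathbf 1_Tf]-\mathbb E|\nabla f|^2\le p\,\gamma(p).$$

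*Moreover, $\gamma(p)\le(1+o(1))/\ln(1/p)$ as $p\to0$.*

*Proof.* Let $P_t$ be the Ornstein-Uhlenbeck semigroup. By Hermite expansion, the supremum of the left side over $f$ equals

$$\int_0^\infty\big(\langle\mathbf 1_T,P_t\mathbf 1_T\rangle-p^2\big)\,dt.$$

Borell's theorem (1985) states that halfspaces maximize $\langle\mathbf 1_T,P_t\mathbf 1_T\rangle$ among sets of a given measure. We may therefore take $T=(a,\infty)\subset\mathbb R$.

Then $\mathbb E[\mathbf 1_Tf]=\int bf'$, where $b(z)=\operatorname{Cov}(\mathbf 1_{Z>a},\mathbf 1_{Z>z})$. This function equals $(1-p)(1-\Phi(z))$ for $z\ge a$ and $p\,\Phi(z)$ for $z<a$. Hence

$$\int(2bf'-f'^2\phi)\le\int b^2/\phi=p\,\gamma(p).$$

For the asymptotics, use $1-\Phi(z)\le\phi(z)/z$ for $z>0$. The first term of $\gamma(p)$ is at most $1/a^2$. The second is at most

$$p\Big(O(1)+\int_0^a\frac1\phi\Big)=\frac{(1+o(1))\,p}{a\,\phi(a)}\le\frac{1+o(1)}{a^2}.$$

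Finally, $a^2\sim2\ln(1/p)$. ∎

The next lemma transfers this bound to the graph (3). It uses the standard decoupling of $U$-statistics and the Lindeberg replacement method, as in Mossel et al. (2010).

**Lemma C.3** *For each integer $\Lambda\ge2$ there is $R_0$ with the following property. If $W$ is $\Delta$-expanding and $R\Delta\ge R_0$, then every $S\subseteq\Omega^R$ of measure $p\in(0,1)$ has $\operatorname{val}(S)\le\gamma(p)+2/\Lambda$.*

*Proof.* Put $\kappa=6/\Delta$, and take $R_0$ large enough that $R\ge\max(\kappa,2\Lambda)$. Below, $C$ denotes constants depending only on $\Lambda$.

*Step 1: a symmetric polynomial.* All nonzero eigenvalues of $G$ are at least $1$. Let $f$ be the projection of $K\mathbf 1_S$ onto the eigenvectors of $G$ with eigenvalue in $(0,\Lambda)$. Then $\|f\|_2\le\sqrt p$ and

$$p\operatorname{val}(S)\le\langle\mathbf 1_S,f\rangle+p/\Lambda,\qquad\langle\mathbf 1_S,f\rangle=\langle f,Gf\rangle. \tag{11}$$

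We may assume $f\ne0$.

The two terms of $G$ in (3) commute and are positive semidefinite. Hence $f$ is symmetric in the letters and lies in the eigenspaces of $\sum B_s$ below $\Lambda$. These spaces are spanned by products of eigenfunctions of $B$. Each such product has fewer than $\Lambda$ nonconstant factors, and all of them lie in $L$.

Evaluate an orthonormal basis of the mean-zero part of $L$ at the letter $\omega_s$, and call the resulting vector $\xi_s$. The $\xi_s$ are independent, with mean zero and identity covariance. By Lemma C.1, $\mathbb E\langle e,\xi_s\rangle^4\le\kappa|e|^4$. There are symmetric tensors $\psi_k$ such that

$$f=\sum_{1\le k<\Lambda}U_k,\qquad U_k=\sum_{s_1,\dots,s_k\text{ distinct}}\langle\psi_k,\xi_{s_1}\otimes\dots\otimes\xi_{s_k}\rangle.$$

The $U_k$ are orthogonal, and $\|U_k\|_2^2=k!\,R(R-1)\cdots(R-k+1)\,|\psi_k|^2$. Hence $|\psi_k|\le CR^{-k/2}\|f\|_2$.

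Let $\tilde f$ be the same polynomial in independent standard Gaussian vectors. Since $B\succeq I$ on mean-zero functions,

$$\langle f,Gf\rangle\ge\sum_kk\|U_k\|_2^2=\mathbb E|\nabla\tilde f|^2. \tag{12}$$

*Step 2: moments.* Since $\kappa\ge3$, the estimates in this step also hold when any of the $\xi_s$ are replaced by Gaussian vectors.

If independent vectors $X_l$ satisfy $\|\langle e,X_l\rangle\|_4\le a_l|e|$ for all $e$, then

$$\|\langle\psi,X_1\otimes\dots\otimes X_k\rangle\|_4\le a_1\cdots a_k|\psi|. \tag{13}$$

Indeed, integrating over $X_1$ bounds the square of the left side by $a_1^2\big\|\sum_j\langle\psi^{(j)},X_2\otimes\dots\otimes X_k\rangle^2\big\|_2$, where the $\psi^{(j)}$ are the slices of $\psi$. The triangle inequality and induction give (13).

For $I\subseteq\{1,\dots,R\}$, the sum $X_I=\sum_{s\in I}\xi_s$ satisfies

$$\mathbb E\langle e,X_I\rangle^4\le(3R^2+\kappa R)|e|^4\le4R^2|e|^4.$$

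Assign the positions independently and uniformly to classes $I_1,\dots,I_k$. Then $U_k$ is $k^k$ times the average of $\langle\psi_k,X_{I_1}\otimes\dots\otimes X_{I_k}\rangle$ over assignments. By (13),

$$\|f\|_4\le C\|f\|_2\le C\sqrt p. \tag{14}$$

Let $Y_s$ be the sum of the terms of $f$ that involve $\xi_s$. Repeat the argument with $\xi_s$ as the first factor and $k-1$ classes for the other positions. This gives $\|Y_s\|_4\le C\kappa^{1/4}R^{-1/2}$. By symmetry, $\|Y_s\|_2^2=\sum_k(k/R)\|U_k\|_2^2\le\Lambda/R$. Consequently

$$\mathbb E|Y_s|^3\le\|Y_s\|_2\|Y_s\|_4^2\le C\kappa^{1/2}R^{-3/2}. \tag{15}$$

*Step 3: small sets.* By Hölder's inequality and (14), $\langle\mathbf 1_S,f\rangle\le Cp^{5/4}$. So (11) gives $\operatorname{val}(S)\le2/\Lambda$ whenever $p\le p_0$, for some $p_0>0$ depending only on $\Lambda$.

*Step 4: all other sets.* Replace the $\xi_s$ by Gaussian vectors one at a time. Given the other variables, $Y_s$ is linear in $\xi_s$, so the replacement preserves its first two conditional moments. Taylor's theorem and (15) give, for smooth $\Psi$,

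$$|\mathbb E\Psi(f)-\mathbb E\Psi(\tilde f)|\le C\|\Psi'''\|_\infty\sqrt{\kappa/R}.$$

Mollifying $x\mapsto(x-t)_+$ at scale $\theta$ changes it by at most $\theta$ and makes its third derivative $O(\theta^{-2})$. With $\theta=(\kappa/R)^{1/6}$ we get, for every $t$,

$$\mathbb E(f-t)_+\le\mathbb E(\tilde f-t)_++C\theta.$$

The nonconstant polynomial $\tilde f$ has no atoms. Choose $t$ so that $T=\{\tilde f>t\}$ has measure $p$. Then

$$\langle\mathbf 1_S,f\rangle\le tp+\mathbb E(f-t)_+\le\mathbb E[\mathbf 1_T\tilde f]+C\theta.$$

By (11), (12) and Lemma C.2,

$$p\operatorname{val}(S)\le2\langle\mathbf 1_S,f\rangle-\langle f,Gf\rangle+p/\Lambda\le p\,\gamma(p)+C\theta+p/\Lambda.$$

Since $\kappa/R\le6/R_0$, a large $R_0$ makes $C\theta\le p_0/\Lambda$. This proves the lemma for $p>p_0$. ∎

Now take $\Lambda=c$, and consider any $c$-clustering under the assumptions of Lemma C.3. At most $c/\ln^2c$ clusters have measure at least $(\ln^2c)/c$, and each has value at most $\lambda_1\le1$. By Lemmas C.2 and C.3, every other cluster has value at most $(1+o(1))/\ln c+2/c$. Therefore

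$$\mathcal D^*\le(1+o(1))\,c/\ln c, \tag{16}$$

where $o(1)$ depends only on $c$.

**Proof of Theorem 3** On $c$ points, $W=I$ is vacuously $\Delta$-expanding for $\Delta=1/(2c)$. So (16) holds for large $R$. For each mean-zero $h$ on $\Omega$, the function $\sum_sh(\omega_s)$ is an eigenvector of $G$ with eigenvalue $1$. These functions span a space of dimension $c-1$, and $\lambda_1\le1$. Hence $\mathcal D^\circ=c-1$. ∎

**Proof of Theorem 4** Fix $\Lambda=c$ and a large integer $M$, to be chosen in terms of $c$. Apply the hypothesis with $\eta=1/(8M)$ to obtain $\delta\le1$. We may assume that the input graph has $N\ge2/\delta$ vertices.

Let $W$ be the random walk matrix of $cM$ disjoint copies of the input graph. Put

$$\delta'=\frac{\delta}{cM},\qquad\Delta=M\delta',\qquad R=\Big\lceil\frac1{\delta'\sqrt M}\Big\rceil.$$

Then $R\Delta\ge\sqrt M$ and $R\delta'\le2/\sqrt M$. Output the graph (3). Since $R$ is a constant, this graph has polynomial size, and its weights are rational.

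*No case.* Let $T$ lie in one copy and have at most $M\delta N$ vertices. Split it into $4M$ possibly empty parts, each of size at most $\delta N/2$. The union $T'$ of any two parts satisfies $\mathbf 1_{T'}^\top W\mathbf 1_{T'}\le\eta|T'|$. Summing over pairs gives

$$\mathbf 1_T^\top W\mathbf 1_T\le4M\eta|T|=|T|/2.$$

A subset of $\Omega$ of measure at most $\Delta$ has at most $M\delta N$ vertices, so this bound applies to its part in each copy. Thus $W$ is $\Delta$-expanding, and (16) holds once $\sqrt M\ge R_0$.

*Yes case.* Different copies supply disjoint sets $T_1,\dots,T_{c-1}\subseteq\Omega$, each of measure $\delta'$ and expansion at most $\eta$. Let $S_a$ consist of the words that have exactly one letter in $\bigcup_bT_b$, that letter being in $T_a$. The $S_a$ are disjoint, and

$$\mu(S_a)=R\delta'\big(1-(c-1)\delta'\big)^{R-1}\ge R\delta'(1-cR\delta').$$

The function $\psi=\sum_s(\mathbf 1_{T_a}(\omega_s)-\delta')$ is symmetric, has mean zero, and equals $1-R\delta'$ on $S_a$. Its energy is

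$$\langle\psi,G\psi\rangle=R\,\langle\mathbf 1_{T_a},B\mathbf 1_{T_a}\rangle\le R\delta'(1+16c\eta).$$

By (1),

$$\operatorname{val}(S_a)\ge\frac{(1-cR\delta')(1-R\delta')^2}{1+16c\eta}.$$

The right side tends to $1$ as $M\to\infty$, uniformly in $\delta$. Choose $M$ so that it is at least $1-1/c$ and $\sqrt M\ge R_0$. Completing the $S_a$ to a clustering gives $\mathcal D^*\ge c-2$. ∎
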